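# The simplex is the only polytope with a nondegenerate, second-order exact quotient formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Squaring the variables and dividing by the squared norm turns a quadratic problem over the simplex into an unconstrained problem with the same second-order points. We determine which other polytopes can be treated in this way. Consider a $C^\infty$ substitution onto a polytope, independent of the objective. We call it faithful if, for every quadratic objective, it maps second-order points to KKT points satisfying the weak second-order condition, and if it gives every linear objective a nondegenerate (Morse–Bott) set of minimizers. We prove that a faithful substitution invariant under positive scaling exists only for simplices, whatever the number of variables. With $r$ separately scaled blocks of variables, one exists exactly for combinatorial products of at most $r$ simplices. Compact homogeneous spaces yield no polytopes other than such products, while arbitrary closed manifolds yield exactly the simple polytopes.

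**Key Words:** quadratic optimization, unconstrained formulation, squared variables, simple polytopes, loop space homology.

## 1 Introduction and preliminaries

### 1.1 Quadratic optimization over polytopes and related problems

We study the quadratic optimization problem (QP)

$$\min\{\varphi(y)=\tfrac12y^\top Ay+c^\top y: y\in P\},\qquad P=\{y\in\mathbb R^d:s_i(y)\ge0,\ i=1,\dots,m\},\tag{1}$$

where $A$ is symmetric, $P$ is a polytope of dimension $d\ge1$, and there is one affine function $s_i$ for each facet.

When $P$ is a simplex, barycentric coordinates make (1) a standard quadratic optimization problem (StQP). Building on [3], Bomze, Grippo and Palagi [2] remove all its constraints through the quotient

$$y_i=x_i^2/\|x\|^2,\qquad x\ne0.\tag{2}$$

They show that local solutions correspond, and so do points satisfying the second-order necessary conditions [2, Theorems 5, 7, 8]. The case of general smooth objectives is treated in [14].

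There are two evident ways to extend (2) to other polytopes. The first is to write $y$ as a convex combination of the vertices and apply (2) to the weights. This loses the second-order correspondence. For example, take $P=[-1,1]^2$ and $\varphi(y)=y_1y_2$, and put weight $\frac12$ on each of the vertices $\pm(1,1)$. The unconstrained objective then has zero gradient and positive semidefinite Hessian, although $y=0$ is an interior saddle point.

The second way is to use squared slacks $s_i(y)=x_i^2$, as in [9]. For simple polytopes this keeps the correspondence, but it leaves nonlinear equality constraints.

We ask whether a better substitution, of any degree and in any number of variables, has both advantages. We require it to be *faithful*: it is smooth, it preserves second-order conditions as (2) does, and it gives linear objectives nondegenerate minimizers. Our main result, Theorem 9, is the following classification.

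| Domain of the substitution | Polytopes admitting a faithful substitution |
|---|---|
| a sphere (one quotient) | simplices |
| a product of $r$ spheres ($r$ quotients) | combinatorial products of at most $r$ simplices |
| a compact homogeneous space | combinatorial products of simplices |
| any closed manifold | simple polytopes |

Levin, Kileel and Boumal [13] characterize when a given parametrization maps local minimizers to local minimizers, or critical points to stationary points. Their criteria are local. The obstruction behind the first three rows is global, since a triangle, a square and a pentagon look alike near their vertices.

The closest earlier results belong to topology. Grove and Halperin [11] studied loop spaces of unions of two disc bundles, which corresponds to $d=1$. Bahri, Bendersky, Cohen and Gitler [1] showed that a moment-angle complex is rationally elliptic exactly when its minimal non-faces are disjoint. Related results for manifolds with group actions are in [12, 16]. A faithful substitution comes with no group action or product structure, so we construct the required homology classes directly. We adapt the broken-path cycles of Bott and Samelson [5] and the iterated integrals of Chen [7]. Configurations of points on a line were used for loop spaces of polyhedral products by Dobrinskaya [10].

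Section 1.2 gives the definitions. Section 2 establishes a local normal form and constructs the formulations that exist. Section 3 develops the global obstruction, and Section 4 derives the classification.

### 1.2 Optimality conditions and faithful substitutions

For $y\in P$, let $F(y)$ be the face containing $y$ in its relative interior. The following conditions are standard.

**Proposition 1 (KKT and weak second-order conditions)** *A local solution $y$ of (1) satisfies*

$$\nabla\varphi(y)^\top(y'-y)\ge0\quad\text{for all }y'\in P,\tag{3}$$

$$z^\top Az\ge0\quad\text{for all }z\text{ parallel to }F(y).\tag{4}$$

Let $M$ be a connected smooth manifold which is closed, that is, compact and without boundary. A *substitution* is a $C^\infty$ map $T$ from $M$ onto $P$. It replaces (1) by

$$\min\{\varphi(T(x)):x\in M\}.\tag{5}$$

A *second-order point* of (5) is a stationary point with positive semidefinite Hessian. We call $T$ *faithful* if it has these two properties.

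**(SO)** For every $A$ and $c$, the image of every second-order point of (5) satisfies (3) and (4).

**(ND)** For every $c$, the global minimizers of $c^\top T$ form a submanifold, whose tangent spaces are the kernels of the Hessian.

Property (SO) is the conclusion of [2, Theorem 8]. Property (ND) is the Morse–Bott condition. It allows non-isolated minimizers, and near the minimizers it is equivalent to quadratic growth and to the Polyak–Łojasiewicz inequality [15]. It holds for (2), where linear objectives become Rayleigh quotients.

A *quotient formulation with $r$ blocks* is a smooth map from $\prod_{j=1}^r(\mathbb R^{N_j}\setminus\{0\})$ onto $P$, with all $N_j\ge2$, which is invariant under positive scaling of each block. This is the same as a substitution on a product of $r$ spheres.

We write $g_i=s_i\circ T$ and $M_i=g_i^{-1}(0)$, and $M_F=T^{-1}(F)$ for a face $F$. The active set at $x$ is $I(x)=\{i:g_i(x)=0\}$. Under (ND), each $M_F$ is a submanifold. Manifolds other than $M$ may have components of different dimensions. Homology and cohomology have coefficients in $\mathbb Z_2$, and classes need not be homogeneous.

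**Proposition 2 (Regularity on faces)** *If $T$ is faithful, then $T:M_F\to F$ is a submersion over the relative interior of each face $F$, including $F=P$.*

**Proof.** Let $\bar y=T(x)\in\operatorname{ri}F$, and choose $c$ whose set of minimizers on $P$ is $F$. Suppose that some nonzero $a$ parallel to $F$ is orthogonal to the image under $DT(x)$ of the tangent space of $M_F$. Put

$$\varphi(y)=c^\top y-\varepsilon\,[a^\top(y-\bar y)]^2 .$$

By (ND), the linear form $a^\top DT(x)$ vanishes on the kernel of the positive semidefinite Hessian of $c^\top T$. Thus $x$ is a second-order point for small $\varepsilon>0$. However, (4) fails for $z=a$, contrary to (SO). □

## 2 Faithful formulations

### 2.1 A local normal form

We use two classical facts.

- Ehresmann's theorem: a proper submersion is a locally trivial bundle.
- Smith's theorem [6, Section III.7]: if a pair of compact Hausdorff spaces has zero relative Čech cohomology mod 2, then so does the pair of fixed sets of any involution of that pair.

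**Theorem 3 (Normal form)** *Let $T$ be faithful. Then $P$ is simple. Moreover, near each $x\in M$ there are coordinates $((\xi_i)_{i\in I(x)},\eta,z)$, with $\xi_i\in\mathbb R^{n_i}$ and $n_i\ge1$, in which*

$$T(\xi,\eta,z)=\big((\|\xi_i\|^2)_{i\in I(x)},\ \eta\big).\tag{6}$$

*Here $\mathbb R^d$ carries affine coordinates beginning with the active slacks $s_i$, $i\in I(x)$.*

**Proof.** *The quadratic part at a vertex.* Translate a vertex of $P$ to $0$, and let $C$ be the cone generated by $P$. Choose $c_0$ positive on $C\setminus\{0\}$, and put $K=\{y\in C:c_0^\top y=1\}$.

Let $Z$ be a component of $T^{-1}(0)$. Identify a neighbourhood of $Z$ with a neighbourhood of the zero section in its normal bundle $\nu$. Since $C$ is pointed, $DT=0$ on $Z$. Therefore

$$T(\xi)=q(\xi)+O(\|\xi\|^3),$$

where $q:\nu\to C$ is quadratic on each fibre. By (ND), $c_0^\top q$ is positive definite, and we use it as the squared norm on $\nu$. Write $c^\top q(\xi)=\langle\xi,Q_c\xi\rangle$ with $Q_c$ symmetric. Let $\Sigma$ be the unit sphere bundle, so that $q(\Sigma)\subseteq K$.

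If $Q_c\succeq0$ at a point of $Z$, this point is a second-order point for $c^\top y$. Then $c$ is nonnegative on $K$ by (SO). By separation, the image of each fibre of $\Sigma$ has convex hull $K$, and so contains all vertices of $K$.

For a vertex $k$ of $K$, let $E_k=q^{-1}(\mathbb R_+k)$. This is the kernel of $Q_c$ for any $c$ exposing the ray $\mathbb R_+k$. By (ND) it has constant rank, so it is a nonzero subbundle.

The vectors $c$ that are nonnegative on $C$ and vanish at $k$ span $k^\perp$, and their operators $Q_c$ vanish on $E_k$. As $Q_{c_0}$ is the identity, we get $Q_c\xi=(c^\top k)\xi$ for all $c$ and all $\xi\in E_k$. Hence there is an orthogonal decomposition with

$$\nu=\bigoplus_kE_k\oplus E',\qquad q(\xi)=\sum_k\|\xi_k\|^2k+q(\xi').\tag{7}$$

*$K$ is a simplex and $E'=0$.* This is clear for $d=1$, so let $d\ge2$. For small $t>0$, the level set $c_0^\top T=t^2$ near $Z$ is a radial graph over $\Sigma$. Restricting $T/t^2$ to it gives maps $S_t:\Sigma\to K$ that converge uniformly to $q$. By Proposition 2 and Ehresmann's theorem, each $S_t$ is a trivial bundle over $\operatorname{ri}K$.

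Let $B\subset\operatorname{ri}K$ be a segment and $B'$ one of its endpoints. Let $B_j$ and $B'_j$ be their closed $\varepsilon_j$-neighbourhoods in the affine hull of $K$. Here $\varepsilon_j=2^{-j}\varepsilon_0$, with $\varepsilon_0$ so small that $B_0\subset\operatorname{ri}K$. Choose $t_j$ with $\|S_{t_j}-q\|_\infty\le\varepsilon_j/4$.

The compact pairs $(S_{t_j}^{-1}B_j,S_{t_j}^{-1}B_j')$ have zero cohomology and decrease to $(q^{-1}B,q^{-1}B')$. Continuity of Čech cohomology gives

$$\check H^*(q^{-1}B,q^{-1}B')=0.\tag{8}$$

By (7), the involution $\xi_k\mapsto-\xi_k$ preserves $q$. Its fixed set is $\Sigma_k=\Sigma\cap E_k^\perp$. The compact set $q(\Sigma_k)$ misses $k$, so it misses some $y'\in\operatorname{ri}K$.

Suppose that it contains some $y''\in\operatorname{ri}K$, and take $B=[y',y'']$ and $B'=\{y'\}$. The fixed set of $q^{-1}B$ is nonempty, while that of $q^{-1}B'$ is empty. This contradicts (8) and Smith's theorem. Thus

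$$q(\Sigma_k)\cap\operatorname{ri}K=\emptyset\quad\text{for every vertex }k.\tag{9}$$

By (7), $q(\Sigma_k)$ contains the convex hull of the vertices other than $k$. By (9), these lie in a proper face of $K$. Since this holds for every $k$, the vertices are affinely independent. So $K$ is a simplex, and $P$ is simple.

If $\xi'\in E'$ were a unit vector, $q(\xi')$ would have a positive barycentric coordinate at some vertex $k$. Combining $\xi'$ with nonzero vectors from all $E_{k'}$, $k'\ne k$, would violate (9). Hence $E'=0$.

*Other faces.* We have shown that, over a vertex, the Hessians of the active $g_i$ are nonzero and have independent ranges. Now let $T(x)\in\operatorname{ri}F$, and let $M'$ be the component of $M_F$ containing $x$. By Proposition 2, $T(M')\cap\operatorname{ri}F$ is open and closed in $\operatorname{ri}F$. So $T(M')=F$, and $M'$ contains a point over a vertex.

By (ND), the Hessians of the $g_i$, $i\in I(x)$, and of their sum have constant ranks along $M'$. They are therefore nonzero with independent ranges at $x$ too.

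The Morse–Bott lemma gives $g_i=\|\xi_i\|^2$ near $x$, where $\xi_i$ is a submersion defining $M_i$. The differentials of all the $\xi_i$ are independent. By Proposition 2, the remaining coordinates $\eta$ of $T$ form a submersion on $M_F=\{\xi=0\}$. Completing $(\xi,\eta)$ to a chart gives (6). □

### 2.2 Faithful formulations vs. QP: relations among solutions

**Theorem 4** *Let $P$ be simple, and let $T$ have the form (6) near every point. Then $T$ is faithful. Moreover, $x$ is a second-order point of (5) if and only if $T(x)$ satisfies (3) and (4), and $x$ is a local minimizer of (5) if and only if $T(x)$ is one of (1).*

**Proof.** At $\xi=0$, stationarity means $\nabla_\eta\varphi=0$. The Hessian is block diagonal, with blocks $2(\partial\varphi/\partial s_i)\,\mathrm{Id}$, $\nabla^2_\eta\varphi$ and $0$. This gives the equivalence with (3) and (4). The map (6) is continuous and open into $P$, so local minimizers correspond.

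If $T(x)$ minimizes $c^\top y$, then near $x$ the function $c^\top T$ is a constant plus $\sum_i\lambda_i\|\xi_i\|^2$, with all $\lambda_i\ge0$. This gives (ND). □

Call an index set *incompatible* if its facets have no common point. Every facet misses some vertex, so every index lies in a minimal incompatible set. Consequently, $P$ is combinatorially a product of $p$ simplices of positive dimension exactly when it has $p$ minimal incompatible sets and they are pairwise disjoint.

The next construction uses squared slacks. Its determinant argument is familiar from generalized complementarity problems [8].

**Theorem 5 (Existence)** *Every simple polytope has a faithful substitution. A combinatorial product of $p$ simplices has a faithful quotient formulation with $p$ blocks, given by rational functions.*

**Proof.** Use the slacks to identify $P$ with $\{s\in\mathbb R^m_+:Rs=h\}$, where $R$ has $m-d$ independent rows. Put

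$$M_P=\{\xi\in\mathbb R^m:R\,(\xi_1^2,\dots,\xi_m^2)^\top=h\},\qquad T(\xi)=(\xi_1^2,\dots,\xi_m^2).$$

If $P$ is simple, the active $\xi_i$ and the coordinates along the face form a chart of $M_P$ in which (6) holds. The set $M_P$ is compact. It is also connected, because its parts in the orthants are copies of $P$ and neighbouring copies share a facet. So Theorem 4 applies.

Now let the minimal incompatible sets $I_1,\dots,I_p$ be disjoint. Then $m-d=p$, and each vertex has exactly one positive slack in each $I_j$. For $\lambda$ in the product of the standard simplices on the $I_j$, let $R(\lambda)$ be the $p\times p$ matrix whose $j$th column is $\sum_{i\in I_j}\lambda_iR_i$. Consider the system

$$R(\lambda)\mu=h.\tag{10}$$

At a vertex $\lambda$, the matrix is nonsingular and $\mu>0$. Two vertices that differ only in block $j$ have the same numerator for $\mu_j$ in Cramer's rule. Hence all vertex determinants, and all their Cramer numerators, have one common sign. By multilinearity, (10) has a unique solution $\mu(\lambda)>0$ for every $\lambda$, and it is rational in $\lambda$. Set

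$$\lambda_i=x_i^2/\|x_{I_j}\|^2,\qquad s_i=\mu_j(\lambda)\lambda_i\qqu(i\in I_j).\tag{11}$$

The map $\xi_i=\sqrt{\mu_j(\lambda)}\,x_i$ is a diffeomorphism from the product of unit spheres onto $M_P$; its inverse normalizes each block. So (11) is faithful. □

## 3 A global obstruction

Throughout this section $T$ is faithful, and $M$ carries a fixed Riemannian metric. Choose $y_0\in\operatorname{int}P$ and a point $x_0$ of the closed manifold $\Phi=T^{-1}(y_0)$. Let $\mathcal P$ be the space of continuous paths in $M$ from $x_0$ to $\Phi$. We show that incompatible facets force $\mathcal P$ to have many independent homology classes.

### 3.1 Families of paths

For a minimal incompatible set $I$, define

$$B_I=\{b\in[0,1]^I:\min_ib_i=0,\ \max_ib_i=1\}.$$

This is a topological sphere of dimension $|I|-2$. Since $P$ is simple, for each $i\in I$ there is a point $v_i\in P$ with active set exactly $I\setminus\{i\}$.

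Put $\delta=1/(4m)$, and let $\psi\ge0$ be a smooth function vanishing exactly on $[-\delta,\delta]$. Let $\chi:[-1,2]\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac32]$ and to $1$ at both ends. For $b\in B_I$, define a loop at $y_0$ by

$$y_b(t)=\chi(t)y_0+(1-\chi(t))\frac{\sum_{i\in I}\psi(t-b_i)^2v_i}{\sum_{i\in I}\psi(t-b_i)^2},\qquad -1\le t\le2.$$

The denominator is positive, because $t$ cannot be within $\delta$ of both $0$ and $1$. The loop is on facet $i$ exactly when $i\in I$ and $|t-b_i|\le\delta$. All the functions $\rho_i(t)=\sqrt{s_i(y_b(t))}$ are smooth.

A *word* is a sequence $w=(I_1,\dots,I_\ell)$ of minimal incompatible sets. Put $B_w=\prod_aB_{I_a}$. For $b\in B_w$, concatenate the $\ell$ loops and rescale time to $[0,1]$; we again call the result $y_b$. Its $\ell$ parts are called *rounds*. In round $a$, each facet $i\in I_a$ is active during one closed interval. We call this interval the *visit* $(i,a)$ and denote its midpoint by $t_{i,a}(b)$.

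**Lemma 6 (Lifting)** *For each word $w$ of length $\ell$ there is a closed topological manifold $W_w\subset B_w\times\mathcal P$ with the following properties.*

*(a) Every $(b,\gamma)\in W_w$ satisfies $T\circ\gamma=y_b$. The length of $\gamma$ and the dimension of $W_w$ are at most $\kappa\ell$, with $\kappa$ independent of $w$.*

*(b) The projection $W_w\to B_w$ is a locally trivial bundle whose fibres are closed manifolds.*

*(c) If the visits of $y_b$ are disjoint, the fibre over $b$ is an iterated sphere bundle, with one stage for each visit in time order. A stage determines the path until the next visit begins. On each sphere of stage $(i,a)$, the path is fixed until that visit ends, and its exit direction runs once through all normal directions of $M_i$.*

**Proof.** Consider one round. A normal direction of $M_i$ means a ray in its normal space. Let $X_b$ be the set of triples $(t,x,u)$, where $T(x)=y_b(t)$ and $u$ specifies a normal direction of $M_i$ for each $i\in I(x)$.

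In a chart (6), write $\xi_i=\rho_i(t)u_i$ with $\|u_i\|=1$. Then $(t,(u_i),z)$ are coordinates on $X_b$. Near $M_i$, two such charts are related by $\xi_i'=L_i(x)\xi_i$, with $L_i$ smooth and invertible. Thus

$$u_i'=L_i(x)u_i/\|L_i(x)u_i\|,\qquad z'=z'(x).\tag{12}$$

It follows that $X_b$ is a compact smooth manifold and that $t:X_b\to[-1,2]$ is a submersion.

Glue the coordinate fields $\partial/\partial t$ by a fixed partition of unity on $M$. The resulting flow maps the fibres of $t$ diffeomorphically onto one another, and it depends continuously on $b$.

During the visit to facet $i$ we have $\rho_i=\dot\rho_i=0$. By (12), the flow therefore has the following property.

> $(*)$ During the visit to facet $i$, the differential equations for the coordinates other than $u_i$ do not involve $u_i$.

Choose distinct times, one inside each visit. Start at $x_0$ and follow the flow through all rounds. At the time chosen for a visit to facet $i$, replace $u_i$ by an arbitrary normal direction. This does not move $x$, so we obtain a continuous path $\gamma$ in $M$. Let $W_w$ be the set of all pairs $(b,\gamma)$ obtained in this way.

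By $(*)$, moving a replacement time within its visit does not change the set of paths obtained.

Also, $\gamma$ determines the replacements. Indeed, the value of $u_i$ at the end of a visit is the direction in which $\gamma$ leaves $M_i$. During the visit, $(*)$ shows that $u_i$ obeys a differential equation whose coefficients are determined by $t$ and $\gamma(t)$. This equation can be solved backwards to the replacement time.

The same replacement times work for all $b$ in a small contractible neighbourhood. Over it, the successive choices form an iterated sphere bundle. This bundle maps continuously, bijectively and properly onto the corresponding part of $W_w$, so the map is a homeomorphism. Homotopy invariance of sphere bundles gives local triviality, which proves (b).

Part (c) follows from the construction and $(*)$. Part (a) holds because the speed and the number of choices in one round are uniformly bounded. □

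We write $[W_w]\in H_*(\mathcal P)$ for the image of the mod 2 fundamental class of $W_w$.

### 3.2 Intersection numbers

A *chain* is a sequence $(\sigma_1,\dots,\sigma_k)$ of nonempty index sets in which each union $\sigma_j\cup\sigma_{j+1}$ is incompatible. We attach to it times $0\le\theta_1\le\dots\le\theta_k\le1$. A *test* $\sigma$ is a finite collection of chains, each with its own times. These times range over a product of simplices $\Theta$.

Let $\tau_i\in H^*(M,M\setminus M_i)$ be the Thom class. On $\mathcal P\times\Theta$, form the cup product

$$\prod_j\prod_{i\in\sigma_j}\mathrm{ev}_j^*\tau_i,\qquad \mathrm{ev}_j(\gamma,\theta)=\gamma(\theta_j),\tag{13}$$

where $j$ runs over all entries of all chains. It is supported on the closed set where $\gamma(\theta_j)\in M_i$ for all $j$ and all $i\in\sigma_j$.

This set misses $\mathcal P\times\partial\Theta$, because paths begin and end in $\Phi$ and consecutive entries are incompatible. We may therefore evaluate (13) on $\zeta\times[\Theta,\partial\Theta]$ for $\zeta\in H_*(\mathcal P)$. This defines a linear functional

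$$\Lambda_\sigma:H_*(\mathcal P)\to\mathbb Z_2 .$$

A *match* of $\sigma$ with $w$ is a point $(b,\theta)\in B_w\times\Theta$ such that $\theta_j$ is the midpoint of a visit to facet $i$ whenever $i\in\sigma_j$. In a match, the times of each chain increase strictly. A match is *complete* if each round $a$ contains exactly two test times and their index sets partition $I_a$.

**Lemma 7 (Evaluation)** *If there is no match, then $\Lambda_\sigma[W_w]=0$. If there is exactly one match and it is complete, then $\Lambda_\sigma[W_w]=1$.*

**Proof.** In $W_w\times[0,1]$, the set where $\gamma(t)\in M_i$ is a disjoint union of trivial interval bundles, one for each visit to facet $i$. Excision and the Künneth formula give

$$\mathrm{ev}^*\tau_i=\sum_{a:\,i\in I_a}\beta_{i,a}\,\epsilon_{i,a},$$

in cohomology supported on these intervals. Here $\beta_{i,a}\in H^*(W_w)$, and $\epsilon_{i,a}$ is the degree-one Thom class of the graph $t=t_{i,a}(b)$.

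Substitute this into (13) and expand. Each term assigns a round to every pair $(j,i)$, and it is supported over the matches having that assignment. This proves the first assertion.

If there is a unique match $(b,\theta)$ and it is complete, only one term survives. That term contains each $\beta_{i,a}$ once.

Consider one round, in its own time scale, with index sets $D$ and $X$ at times $\theta'<\theta''$. The match has $b_i=0$ on $D$ and $b_i=1$ on $X$. Near it, the functions

$$b_i-\theta'\quad(i\in D),\qquad b_i-\theta''\quad(i\in X)$$

are topological coordinates on $B_{D\cup X}\times\mathbb R^2$: the times are recovered from $\min_Db_i=0$ and $\max_Xb_i=1$. So the product of all the $\epsilon$-factors is the local orientation class of $B_w\times\Theta$ at the match. Consequently

$$\Lambda_\sigma[W_w]=\Big\langle\prod_{i,a}\beta_{i,a},\,[W_{w,b}]\Big\rangle,\tag{14}$$

where $W_{w,b}$ is the fibre over $b$.

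By Lemma 6(b), the right side of (14) is locally constant in $b$. Every component of $B_I$ contains a point with equally spaced entries, and at such a point the visits are disjoint. We may thus assume the situation of Lemma 6(c).

The class $\beta_{i,a}$ depends only on the paths over a slight enlargement of the visit $(i,a)$. It is therefore pulled back from that stage. On a sphere of that stage, the paths arrive at $M_i$ in a fixed normal direction $u$, follow a fixed path in $M_i$, and leave in an arbitrary direction $u'$.

Trivialize a tubular neighbourhood along the fixed path. Keeping both ends off $M_i$, we can deform the normal component of this family to

$$(u',\lambda)\mapsto(1-\lambda)u+\lambda u',\qquad 0\le\lambda\le1.$$

This map has exactly one zero, at $(-u,\frac12)$, and that zero is transverse. This includes the case $n_i=1$. Hence $\beta_{i,a}$ evaluates to $1$ on each such sphere, and its degree there is the dimension of the sphere. Integrating over the stages from last to first shows that (14) equals $1$. □

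### 3.3 Growth of loop space homology

Let $\widetilde M$ be the universal cover of $M$, and $\Omega\widetilde M$ its based loop space. Fix finitely many generators of $\pi_1(M)$, and let $V(\ell)$ count the elements of word length at most $\ell$. Put

$$\Gamma_M(\ell)=V(\ell)\sum_{j\le\ell}\dim H_j(\Omega\widetilde M).$$

**Theorem 8 (Growth forced by a faithful substitution)** *Let $T:M\to P$ be faithful. There is a constant $\kappa$ such that the following hold for all integers $\ell\ge1$.*

*(a) If $P$ is not combinatorially a product of simplices, then $2^\ell\le\kappa\,\Gamma_M(\kappa\ell)$.*

*(b) If $P$ is combinatorially a product of $p$ simplices of positive dimension, then $\ell^p\le\kappa\,\Gamma_M(\kappa\ell)$.*

**Proof.** Let $\widetilde\Phi$ be the preimage of $\Phi$ in $\widetilde M$, with a triangulation lifted from $\Phi$. Lifting paths and taking endpoints gives a fibration $\mathcal P\to\widetilde\Phi$, whose fibre is homotopy equivalent to $\Omega\widetilde M$.

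By Lemma 6(a), the cycles of all words of length at most $\ell$ have dimension at most $\kappa\ell$. After enlarging $\kappa$, they lie over a subcomplex with at most $\kappa V(\kappa\ell)$ simplices. Filtering its preimage by skeleta, we obtain

$$\dim\operatorname{span}\{[W_w]:w\text{ has length at most }\ell\}\le\kappa\,\Gamma_M(\kappa\ell).\tag{15}$$

It remains to find enough independent classes.

(a) There are distinct minimal incompatible sets $I$ and $J$ with $D=I\cap J\ne\emptyset$. The sets $I\setminus D$ and $J\setminus D$ are nonempty and disjoint. For a word $w'=(I_1',\dots,I_\ell')\in\{I,J\}^\ell$, take the chain

$$\sigma(w')=(D,X_1,D,X_2,\dots,D,X_\ell),\qquad X_a=I_a'\setminus D.$$

Consider a match with a word $w\in\{I,J\}^\ell$. Each index of $D$ has one visit per round, so the $a$th copy of $D$ is matched in round $a$. Then $X_a$ is matched in round $a$ or round $a+1$, and $X_\ell$ is matched in round $\ell$.

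Two entries $X_a$ cannot be matched in the same round. They would both equal the part of that round outside $D$, and so would have the same time. By descending induction, each $X_a$ is matched in round $a$. Hence $w=w'$.

If $w=w'$, there is exactly one match: in round $a$ we must have $b_i=0$ on $D$ and $b_i=1$ on $X_a$. This match is complete. By Lemma 7, the matrix $\big(\Lambda_{\sigma(w')}[W_w]\big)$ is the identity. So these $2^\ell$ classes are independent, and (15) gives (a).

(b) Let $I_1,\dots,I_p$ be the disjoint minimal incompatible sets. Split each $I_j$ into nonempty parts $D_j$ and $X_j$. For $\alpha\in\{1,\dots,\ell\}^p$, let $w(\alpha)$ consist of $\alpha_1$ copies of $I_1$, followed by $\alpha_2$ copies of $I_2$, and so on. Let $\sigma(\alpha)$ have $p$ chains, the $j$th of which repeats $(D_j,X_j)$ exactly $\alpha_j$ times.

Counting visits shows that $\sigma(\alpha')$ has no match with $w(\alpha)$ unless $\alpha'\le\alpha$ componentwise. For $\alpha'=\alpha$ there is a unique match, and it is complete. By Lemma 7, the evaluation matrix is triangular with unit diagonal. We obtain $\ell^p$ independent classes from words of length at most $p\ell$, and (15) gives (b). □

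## 4 Classification and algorithmic aspects

**Theorem 9 (Polytopes with a faithful formulation)** *Let $P$ be a polytope of positive dimension.*

*(a) $P$ has a faithful substitution from some closed manifold if and only if it is simple.*

*(b) $P$ has a faithful substitution from a homogeneous space of some compact connected Lie group $G$ if and only if it is combinatorially a product of simplices. The number of factors of positive dimension is then at most the rank of $G$.*

*(c) $P$ has a faithful quotient formulation with $r$ blocks if and only if it is combinatorially a product of at most $r$ simplices. In particular, one block suffices if and only if $P$ is a simplex.*

**Proof.** All the existence statements follow from Theorem 5. Here we use that a product of spheres is homogeneous and that unused blocks may be added. Necessity in (a) is Theorem 3.

For (c), recall that $H_*(\Omega S^n)$ has Poincaré series $(1-t^{n-1})^{-1}$ when $n\ge2$. A circle has contractible universal cover and fundamental group $\mathbb Z$. So a product $M$ of $r$ spheres has $\Gamma_M(\ell)=O(\ell^r)$. Theorem 8(a) forces $P$ to be a product of simplices, and Theorem 8(b) bounds the number of factors by $r$.

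For (b), the group $G$ has a finite cover $\widehat G=(S^1)^a\times G'$, with $G'$ compact and simply connected. The map $\widehat G\to M$ is a surjective submersion. Composition with it preserves the normal form (6), so it gives a faithful substitution on $\widehat G$.

By Bott's theorem [4], the integral homology of $\Omega G'$ is torsion-free. Its Poincaré series is $\prod_j(1-t^{2e_j})^{-1}$, with $\operatorname{rank}G'$ factors and positive integers $e_j$. Thus $\Gamma_{\widehat G}(\ell)=O(\ell^{\operatorname{rank}G})$, and Theorem 8 applies again. □

Theorem 9 determines when an unconstrained second-order method can be applied through a faithful quotient formulation. For every combinatorial product of simplices, (11) provides one with the least possible number of blocks. Each evaluation requires one $p\times p$ linear system.

The box $[0,1]^d$ needs exactly $d$ blocks, however many variables each block has. A polygon with five or more sides has no faithful substitution from any product of spheres or of connected Stiefel, Grassmann or flag manifolds.

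The quartic formulation in [2] passes instead to the cone over the simplex and squares its coordinates. This route is restricted in the same way. The argument at a vertex in Theorem 3 uses compactness only for the fibre over that vertex. Hence, if the cone over $P$ has a smooth parametrization satisfying (SO) and (ND), with a compact fibre over the apex, then $P$ is a simplex.

The hypotheses limit these conclusions in three ways.

- If (4) is dropped from (SO), every polytope has a quotient formulation with one block, obtained by applying (2) to the vertex weights.
- Condition (ND) is used in the proof, and we leave open what happens without it.
- The results do not cover penalty functions or substitutions that depend on the objective.
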